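# LOG-SUM REWEIGHTING PRUNES NEARLY OPTIMALLY FOR RANDOM WEIGHTS AND SYMMETRIC CONVEX TOLERANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise pruning seeks to remove as many weights as possible while keeping a layer within a convex tolerance of the trained one. In the worst case, it is NP-hard to decide whether almost all or almost none of the weights can be removed. We show that, for random weights, one convex program is nearly optimal. It is the first reweighted ℓ₁ step for the log-sum penalty, taken without smoothing and started at the trained weights. Let the admissible changes of the layer form any fixed closed, origin-symmetric convex set, and let the weights be independent with symmetric unimodal densities of unknown scales. Then the expected compression ratios $\rho$ of this step and $\rho^*$ of exhaustive search satisfy $\rho^*\le C\rho\log(e/\rho)$, where $C$ is an absolute constant. No planted sparsity and no condition on the data are needed. The bound extends to other weight distributions at the cost of a relative-entropy term. For this algorithm, the logarithm is sharp up to a doubly logarithmic factor. No dimension-free guarantee holds for ℓ₁ minimization, or for one step of any nonincreasing weight rule that is not comparable to the logarithmic one.

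***Index Terms*—** Network pruning, reweighted ℓ₁ minimization, approximation algorithms, convex geometry.

## 1. INTRODUCTION

A common way to compress a trained network is to replace each layer by a sparse one with almost the same response on the training data [1, 2, 3, 4]. Net-Trim [2, 3] does so by ℓ₁ minimization. Jiang, Yang, Shi and Wang [1] replaced the ℓ₁ norm by the log-sum function and applied the reweighted algorithm of [5]. They proved that its cluster points are stationary, and they observed markedly higher compression ratios. Stationarity, however, does not tell how many weights are removed, how many could have been removed, or whether the logarithm is the right penalty.

A worst-case guarantee is out of reach. For every $\delta>0$, it is NP-hard to distinguish real linear systems in which a fraction $1-\delta$ of the equations can be satisfied from those in which at most a fraction $\delta$ can [6]. This is the pruning problem in which the admissible changes form a subspace. Existing analyses of ℓ₁ and reweighted methods instead recover a planted sparse vector from random or well-conditioned data [2, 3, 7, 8, 9]. Results for dense layers bound the error of a given pruning rule [10, 11], without comparing it with the best mask. Approximation ratios for sparse regression depend on the conditioning of the data [12, 13].

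In this paper we compare log-sum reweighting directly with exhaustive search. The tolerance is any symmetric convex set, so the data are arbitrary. For independent symmetric unimodal weights, one unsmoothed step from the trained weights reaches an expected compression ratio of order at least $\rho^*/\log(e/\rho^*)$, without violating the tolerance. If the step may use a tolerance $\Lambda$ times larger, it reaches $\rho^*-C/\log(1+\Lambda)$. To our knowledge, these are the first such guarantees that depend on neither the dimension nor the data. Our feasible sets include the usual least-squares constraint on pre-activations. They do not include the one-sided activation constraints used in [1, 2].

The closest earlier arguments concern partial colorings [14, 15, 16]. There, a random convex program makes a constant fraction of the coordinates tight in a symmetric body of Gaussian measure $e^{-O(N)}$. We borrow their idea of summing over the possible tight sets, but we assume no lower bound on the measure and compete with the optimum of the given instance. We also use the area formula on monotone graphs as in [17], coordinate projections in the spirit of [18], and an induction adapted from the Gumbel perturbation bounds of [19, 20].

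## 2. PROBLEM STATEMENT

### 2.1. Layer-wise Pruning with a Convex Tolerance

Consider a layer with input data $\boldsymbol X\in\mathbb R^{d\times n}$ and trained parameters $\boldsymbol W$, flattened to a vector $w\in\mathbb R^N$. A *tolerance set* is a nonempty closed convex set $K=-K\subset\mathbb R^N$. The pruning problem is

$$\text{minimize}\quad\|v\|_0\qquad\text{subject to}\quad v\in w+K.\tag{1}$$

The main example is the least-squares tolerance

$$K=\{\boldsymbol\Delta:\|\boldsymbol\Delta^T\boldsymbol X\|_F\le\epsilon\}.\tag{2}$$

Since ReLU is 1-Lipschitz, (2) keeps the layer's output within $\epsilon$ of the original. Per-sample and per-neuron bounds in any norm are also allowed.

The compression ratio (CR) of $v$ is its fraction of zero entries. We write $k^*(w)$ for the number of zeros of an optimal solution of (1).

### 2.2. Weight Model

The set $K$ is fixed and $w$ is random.

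**Definition 1.** *A reference law $\mu$ is the law of $(r_1U_1,\dots,r_NU_N)$, where the $U_i$ are independent and uniform on $[-1,1]$, and $r\in(0,\infty)^N$ is any random vector independent of $U$.*

By Khinchine's theorem [21], every product of densities that are symmetric and unimodal about zero is a reference law. Examples are centered Gaussian, Laplace and Student weights with arbitrary scales.

The actual law $\nu$ of $w$ may depend on the data and need not be a reference law. We fix any reference law $\mu$ and assume that

$$\kappa:=N^{-1}\,\mathrm{KL}(\nu\,\|\,\mu)<\infty .$$

The algorithm knows neither $\nu$ nor $\mu$.

Logarithms are natural, and $c,C$ denote positive absolute constants. We put

$$\mathrm{Ent}(t)=t\log\frac1t+(1-t)\log\frac1{1-t},\qquad g(t)=t\Big(1+\log_+\frac1t\Big).$$

The function $g$ is increasing and $g(t)/t$ is nonincreasing, so $g$ is subadditive. Also, $\mathrm{Ent}(t)\le g(\min\{t,1-t\})$.

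## 3. ITERATIVELY REWEIGHTED ALGORITHM

Linearizing $\sum_i\log(1+p|v_i|)$ at $\hat v$ gives a weighted ℓ₁ norm with weights $1/(|\hat v_i|+1/p)$. We make two changes to the scheme of [1]. We take $p=\infty$, and we start at $w$ instead of at the ℓ₁ solution. Section 5 shows that neither choice can simply be dropped. We also allow the tolerance to be scaled by a factor $\Lambda>0$, where $\Lambda=1$ is the constraint of (1).

**Algorithm 1:** Log-Sum Reweighting from the Trained Weights

> Input: $v^0=w$.
>
> **for** $k=1,2,\dots$ **do**
>
> Choose $v^k$ to minimize $\sum_{i:\,v_i^{k-1}\ne0}|v_i|/|v_i^{k-1}|$ over $v\in w+\Lambda K$, subject to $v_i=0$ whenever $v_i^{k-1}=0$.
>
> **end**

The subproblems are convex and coercive. We assume that they are solved exactly, with any measurable rule for ties. Define

$$\rho=\mathbb E_\nu\,\mathrm{CR}(v^1),\qquad\rho^*=\mathbb E_\nu\,k^*(w)/N .$$

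Thus $\rho$ refers to $\Lambda K$, while $\rho^*$ always refers to $K$. Three properties of the logarithmic weights matter.

- Zeros persist, so a lower bound on the CR of $v^1$ holds for all later iterates.
- The algorithm commutes with rescaling the coordinates. This removes the unknown scales $r_i$.
- The weights $1/|U_i|$ have tail $\mathbb P(1/|U_i|>t)=1/t$ for $t\ge1$. At this tail, a randomly weighted maximum over masks controls the sum over all masks (Lemma 3).

## 4. NEAR-OPTIMAL COMPRESSION

For $S\subset[N]$, let $P_S$ be the coordinate projection onto $\mathbb R^S$. For a convex set $L$, put

$$h_L(\theta)=\sup_{y\in L}\langle\theta,y\rangle,\qquad V(L)=\sum_S\mathrm{vol}_{|S|}(P_SL),$$

where the empty set contributes $1$. We use the following standard facts.

- **(F1)** If $\Phi:\mathbb R^N\to\mathbb R^N$ is locally Lipschitz and $F\ge0$ is Borel, then $\int F\,|\det D\Phi|\,dx=\int\sum_{x\in\Phi^{-1}(z)}F(x)\,dz$ [22].
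- **(F2)** A monotone set-valued map on $\mathbb R^N$ has at most one value at almost every point [17].
- **(F3)** A marginal of an even log-concave function is even and log-concave, hence largest at the origin [23].
- **(F4)** A symmetric convex body $L\subset\mathbb R^m$ satisfies $\mathrm{vol}(L)\int e^{-h_L}\le(2\pi)^m$. This is a case of the functional Santaló inequality [24].
- **(F5)** If $Y$ is bounded and $\mathbb E_\mu e^Y\le1$, then $\mathbb E_\nu Y\le\mathrm{KL}(\nu\|\mu)$.

Until Theorem 1, **$w$ is uniform on $[-1,1]^N$**. Write

$$y=w-v^1,\qquad u_i=y_i/w_i,\qquad T=\{i:u_i=1\}.$$

Thus $T$ is the set of removed weights. By optimality, there is a vector $\theta$ in the normal cone of $\Lambda K$ at $y$ such that

$$\theta_i=\frac{\operatorname{sign}(1-u_i)}{w_i}\quad(i\notin T),\qquad|\theta_i|\le\frac1{|w_i|}\quad(i\in T).\tag{3}$$

Put $s_i=\theta_iy_i$. Then $s_i=u_i$ if $u_i<1$, $s_i=-u_i$ if $u_i>1$, and $|s_i|\le1$ on $T$. Define

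$$D=\#\{i\notin T:s_i<-1\},\qquad H=|T|+\sum_{i\notin T}\max\{s_i,-1\}.$$

Since $\theta$ is normal at $y$,

$$0\le\Lambda h_K(\theta)=\sum_is_i\le H\le N.\tag{4}$$

We shall show that a small $T$ forces $H$ and $D$ to be small (Lemma 2). By (4), the section of $K$ on which the coordinates in $T$ vanish then has small projections (Lemma 3). This leaves few feasible masks (Lemma 4).

We begin with a change of variables. The pairs $(y,\theta)$, with $\theta$ normal to $\Lambda K$ at $y$, are parametrized by $x=y+\theta\in\mathbb R^N$. Here $y(x)$ is the Euclidean projection of $x$ onto $\Lambda K$. Any two such pairs satisfy

$$\langle y-y',\theta-\theta'\rangle\ge0.\tag{5}$$

For $T\subset[N]$, let $\Phi_T(x)$ have coordinates $y_i(x)$ on $T$ and $\theta_i(x)$ off $T$, and put $j_T=\det D\Phi_T$. For real $y,\theta$, define

$$f_0(y,\theta)=\tfrac12\mathbf 1\{|y|<1,\ |y\theta|\le1\},\qquad f_1(y,\theta)=\frac{\mathbf 1\{|\theta|>1\}}{2\theta^2}\big(\mathbf 1\{y\theta<1\}+\mathbf 1\{y\theta<-1\}\big).$$

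**Lemma 1.** *We have $j_T\ge0$ almost everywhere, and the following hold.*

*(a) For every nonnegative Borel function $F$ of $(T,y,\theta_{T^c})$,*

$$\mathbb EF\le\sum_T\int F\prod_{i\in T}f_0(y_i,\theta_i)\prod_{i\notin T}f_1(y_i,\theta_i)\,j_T\,dx .$$

*(b) For every Borel $G\ge0$, $\int G(\Phi_T(x))\,j_T\,dx\le\int G(z)\,dz$.*

*(c) If $\varphi\in C^1(\mathbb R^2)$ is bounded and nondecreasing in both variables, then*

$$\sum_T\int\prod_{i\in T}\partial_1\varphi(y_i,\theta_i)\prod_{i\notin T}\partial_2\varphi(y_i,\theta_i)\,j_T\,dx\le(\sup\varphi-\inf\varphi)^N .$$

*Proof.* The projection is the 1-Lipschitz gradient of a convex function. Its Jacobian $J$ is therefore symmetric with $0\preceq J\preceq I$ almost everywhere. If $I-J$ is invertible, then

$$j_T=\det(I-J)\,\det[J(I-J)^{-1}]_{T,T}\ge0 .$$

The general case follows by continuity in $J$.

(a) Split the cube according to $T$ and $O=\{i:u_i>1\}$. On one piece, (3) shows that $z=\Phi_T(x)$ equals $w_i$ on $T$, $-1/w_i$ on $O$, and $1/w_i$ elsewhere. Change variables from $w$ to $z$, which gives the factor $2^{-N}\prod_{i\notin T}z_i^{-2}$.

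Almost surely, $x$ satisfies $|y_i|<1$ and $|s_i|\le1$ on $T$, satisfies $|\theta_i|>1$ and $s_i<1$ off $T$, and satisfies $s_i<-1$ on $O$. Bound $F$ by its sum over all points of $\Phi_T^{-1}(z)$ with these properties, and apply (F1). Summing over $O$ produces the two indicators in $f_1$.

(b) By (5), the set-valued map $z\mapsto\Phi_T^{-1}(z)-z$ is monotone. Apply (F2) and (F1).

(c) After adding $\varepsilon(\arctan y+\arctan\theta)$ and letting $\varepsilon\to0$ at the end, we may assume that $\varphi$ is strictly increasing in both variables. Consider $\Psi(x)=(\varphi(y_i,\theta_i))_{i\le N}$. If $\Psi(x)=\Psi(x')$, then for each $i$ either $(y_i,\theta_i)=(y_i',\theta_i')$ or $(y_i-y_i')(\theta_i-\theta_i')<0$. By (5), $x=x'$, so $\Psi$ is injective.

By multilinearity in the rows, $\det D\Psi$ is the sum over $T$ of the integrands in (c). By (F1), its integral is the volume of the image of $\Psi$. This image lies in a cube of side $\sup\varphi-\inf\varphi$. □

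The next lemma bounds $H$ and $D$ in terms of the number of removed weights.

**Lemma 2.** *Let $0<\eta\le1$ and $\gamma=1/(4\log(e/\eta))$. Then*

$$\mathbb E\exp\big(\gamma(H+D/2)-2|T|\big)\le e^{\gamma\eta N}.$$

*Proof.* The exponential is a product over coordinates. Its factor is $e^{\gamma-2}$ on $T$. Off $T$, it is $e^{\gamma s_i}$ if $s_i\ge-1$, and $e^{-\gamma/2}$ otherwise. We construct a function $\varphi$ whose derivatives dominate these factors multiplied by $f_0$ and $f_1$, respectively.

For $|s|\le1$, let

$$\alpha(s)=1-s+\gamma\Big(s\log\frac1{|s|}+\frac s4-\frac{s^2}4\Big).$$

Extend $\alpha$ continuously by $0$ for $s>1$ and by $2-\gamma/2$ for $s<-1$. Let $\chi(y)=\frac\gamma2\int_0^y\log_+(\eta/|t|)\,dt$, so that $|\chi|\le\gamma\eta/2$. Define

$$\varphi(y,\theta)=\chi(y)+\frac{\operatorname{sign}\theta}2-\frac{\alpha(y\theta)}{2\theta}\qquad(|\theta|\ge1),$$

and interpolate linearly in $\theta$ on $[-1,1]$. This function is continuous and locally absolutely continuous on lines parallel to the axes, with locally integrable partial derivatives.

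For $|\theta|>1$ and $s=y\theta$, differentiation gives

$$2\theta^2\,\partial_2\varphi=\alpha(s)-s\alpha'(s)=\begin{cases}2-\gamma/2,&s<-1,\\1+\gamma(s+s^2/4),&|s|<1,\\0,&s>1.\end{cases}\tag{6}$$

Since $\gamma\le1/4$, the first value is at least $2e^{-\gamma/2}$ and the second is at least $e^{\gamma s}$. Moreover,

$$\varphi(y,1)-\varphi(y,-1)=\gamma\min\{y^2,1\}/4\ge0 .$$

Thus $\varphi$ is nondecreasing in $\theta$. Its limits as $\theta\to\pm\infty$ are $\chi(y)\pm\frac12$, so $\sup\varphi-\inf\varphi\le1+\gamma\eta$.

For $|\theta|\ge1$ we have $\partial_1\varphi=\chi'(y)-\alpha'(s)/2$, which is nonnegative when $|s|>1$. When $0<|s|<1$, we have $\alpha'(s)\le-1+\gamma\log(1/|s|)$ and $|s|\ge|y|$. Hence

$$\partial_1\varphi\ge\frac12-\frac\gamma2\log\frac1{|y|}+\frac\gamma2\log_+\frac\eta{|y|}\ge\frac12-\frac\gamma2\log\frac1\eta\ge\frac14 .$$

By interpolation, $\partial_1\varphi\ge0$ almost everywhere, and $\partial_1\varphi\ge1/4$ almost everywhere on $\{|y|<1,\ |y\theta|<1\}$.

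Let $\varphi_\varepsilon$ be a radial mollification of $\varphi$. At every point where $f_0>0$,

$$\liminf_{\varepsilon\to0}\partial_1\varphi_\varepsilon\ge\tfrac18\ge e^{\gamma-2}f_0 .$$

Here at most a factor $2$ is lost on the smooth boundary $|y\theta|=1$. At every point where $f_1>0$, (6) shows that $\liminf\partial_2\varphi_\varepsilon$ is at least $f_1$ times the required factor. This includes $s=-1$, where both one-sided limits in (6) are at least $e^{-\gamma}$.

Lemma 1(a), Fatou's lemma and Lemma 1(c) now bound the expectation by $(1+\gamma\eta)^N$. □

The following inequality is where the tail of the logarithmic weights enters.

**Lemma 3.** *Let $L\subset\mathbb R^m$ be nonempty, closed, convex and symmetric. Let $\xi_i=1/U_i$, with $U_i$ independent and uniform on $[-1,1]$. Then*

$$\mathbb E\,e^{-h_L(\xi)}\le\frac1{V(L/(16\pi))}.$$

*Proof.* If $L$ is unbounded, it contains a line and $h_L(\xi)=\infty$ almost surely. So assume that $L$ is compact.

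Each $\xi_i$ has density $1/(2t^2)$ on $|t|>1$. Put $\sigma_i=2^j$ when $2^j\le|\xi_i|<2^{j+1}$. Then $\mathbb P(\sigma_i=2^j)=2^{-j-1}$ for $j\ge0$. Given $\sigma$, the $\xi_i$ are independent with densities at most $1/\sigma_i$.

Fix $S$ and integrate first over $\xi_S$. By (F3) and (F4),

$$\mathbb E\big[e^{-h_L(\xi)}\mid\sigma\big]\le\prod_{i\in S}\sigma_i^{-1}\int_{\mathbb R^S}e^{-h_{P_SL}}\le\Big(b_S\prod_{i\in S}\sigma_i\Big)^{-1},\qquad b_S=\frac{\mathrm{vol}(P_SL)}{(2\pi)^{|S|}}.$$

We may choose the best $S$ for each $\sigma$. Writing $\|Y\|_{-1}=(\mathbb EY^{-1})^{-1}$, it remains to show that, for all nonnegative coefficients $b_S$,

$$\Big\|\max_Sb_S\prod_{i\in S}\sigma_i\Big\|_{-1}\ge\sum_S8^{-|S|}b_S .\tag{7}$$

First we check that, for $a,b\ge0$,

$$\mathbb E\max\{a,\sigma_1b\}^{-1}\le(a+b/8)^{-1}.\tag{8}$$

If $b\ge a$, this follows from $\mathbb E\sigma_1^{-1}=2/3$. If $0<b<a$, then $\mathbb P(\sigma_1\ge2a/b)\ge b/(4a)$. The left side is then at most $a^{-1}(1-b/(8a))$, which suffices. The case $b=0$ is trivial.

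Now use induction on $m$. The maximum in (7) equals $\max\{A,\sigma_mB\}$, where $A$ and $B$ are maxima of the same form in $\sigma_1,\dots,\sigma_{m-1}$. By (8) and the reverse Minkowski inequality,

$$\|\max\{A,\sigma_mB\}\|_{-1}\ge\|A+B/8\|_{-1}\ge\|A\|_{-1}+\|B\|_{-1}/8 .$$

The induction hypothesis gives (7). □

A set $S$ of weights can be removed in (1) exactly when $w_S\in P_SK$. For $\lambda>0$, let

$$Z=\sum_{S\subset[N]}\lambda^{|S|}\,\mathbb P(w_S\in P_SK).$$

Every subset of a removable set is removable, so

$$\mathbb E(1+\lambda)^{k^*}\le Z.\tag{9}$$

We next bound $Z$ through any one section $K_T=\{y\in K:y_T=0\}$, viewed as a subset of $\mathbb R^{T^c}$.

**Lemma 4.** *Fix $T\subset[N]$ and $0<q<1$, and put $\omega_q(T)=q^{|T|}(1-q)^{N-|T|}$. Then*

$$Z\le(1+\lambda)^{|T|}\,\omega_q(T)^{-2}\,V\big(\tfrac32\lambda K_T\big).$$

*Proof.* By monotone convergence we may assume that $K$ is compact. Given $S$, put $I=S\cap T$, $A=T\setminus S$ and $B=S\setminus T$. We claim that, for every $\tau>0$,

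$$\mathbb P(w_S\in P_SK)\le(1+2/\tau)^{|A|}\,2^{-|B|}\,\mathrm{vol}\big([-\tau,\tau]^B+3P_BK_T\big).\tag{10}$$

The right side is at least $1$ if $\tau>1$, so let $\tau\le1$. Put $Q=\{y\in K:y_I=0,\ \|y_B\|_\infty\le1\}$. By (F3), the probability conditional on $w_I$ is largest at $w_I=0$. It is therefore at most $2^{-|B|}\mathrm{vol}(P_BQ)$.

By the usual volume argument, $P_AQ$ is covered by at most $(1+2/\tau)^{|A|}$ sets $z^j_A+\tau P_AQ$, with $z^j\in Q$. For each $y\in Q$ there are thus an index $j$ and a point $z\in Q$ such that $y-z^j-\tau z$ vanishes on $A$. This vector also vanishes on $I$ and lies in $3K$, so it lies in $3K_T$. Hence

$$y_B\in z_B^j+[-\tau,\tau]^B+3P_BK_T,$$

which proves (10).

Adding the coordinate segments of the cube one at a time gives

$$2^{-|B|}\,\mathrm{vol}\big([-\tau,\tau]^B+3P_BK_T\big)=\sum_{B'\subset B}\tau^{|B\setminus B'|}\,\mathrm{vol}\big(\tfrac32P_{B'}K_T\big).$$

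Multiply (10) by $\lambda^{|I|+|B|}$ and sum over $I\subset T$ and $B\subset T^c$. We obtain

$$Z\le(1+\lambda+2/\tau)^{|T|}(1+\lambda\tau)^{N-|T|}\,V\big(\tfrac32\lambda K_T\big).$$

Choose $\lambda\tau=q/(1-q)$. Then $1+\lambda\tau=(1-q)^{-1}$ and $1+\lambda+2/\tau\le(1+\lambda)(2-q)/q\le(1+\lambda)q^{-2}$. □

We can now prove the main result.

**Theorem 1.** *Let $K$ be any tolerance set, and let $w$ have any law with $\kappa<\infty$. For all $0<\lambda\le\Lambda$, the first iterate of Algorithm 1 satisfies*

$$(\rho^*-\rho)\log(1+\lambda)\le700\Big[\mathrm{Ent}(\rho)+\frac\lambda\Lambda\,g(\rho)+g(\kappa)\Big].\tag{11}$$

*Proof.* First let $w$ be uniform on the cube, and put $\beta=24\pi\lambda/\Lambda$. Fix $T_0\subset[N]$ and let $L=24\pi\lambda K_{T_0}$. On the event $T=T_0$, (4) gives $h_L(\theta_{T_0^c})\le\beta H$.

Apply Lemma 1(a) to $F=\mathbf 1\{T=T_0\}\,2^{-D}\exp(-h_L(\theta_{T_0^c}))$. The factor $2^{-D}$ cancels the factors $2$ that the two indicators in $f_1$ produce. Lemma 1(b), followed by Lemmas 3 and 4, then gives

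$$\mathbb E\big[\mathbf 1\{T=T_0\}\,2^{-D}e^{-\beta H}\big]\le\mathbb E\,e^{-h_L(\xi)}\le\frac1{V(\frac32\lambda K_{T_0})}\le\frac{(1+\lambda)^{|T_0|}}{Z\,\omega_q(T_0)^2}.$$

Since $\sum_{T_0}\omega_q(T_0)=1$, it follows that

$$\mathbb E\big[Z(1+\lambda)^{-|T|}\,\omega_q(T)^3\,2^{-D}e^{-\beta H}\big]\le1 .$$

Combining this with (9) by the Cauchy–Schwarz inequality, we get

$$\mathbb E\,e^{Y/2}\le1,\qquad Y=(k^*-|T|)\log(1+\lambda)+3\log\omega_q(T)-\beta H-D\log2 .\tag{12}$$

Under a reference law, condition on $r$ and divide the $i$-th coordinates of $w$, $v^1$ and $K$ by $r_i$. This leaves $T$, $H$, $D$ and $k^*$ unchanged. Hence (12) and Lemma 2 hold under $\mu$.

Apply (F5) to (12) and let $q\to\rho$. This gives

$$(\rho^*-\rho)\log(1+\lambda)\le3\,\mathrm{Ent}(\rho)+\frac{\beta\,\mathbb E_\nu H+(\log2)\,\mathbb E_\nu D}N+2\kappa .\tag{13}$$

Next apply (F5) to Lemma 2 with $\eta=\min\{1,\rho+\kappa\}$, letting $\eta\to0$ if $\rho+\kappa=0$. This gives

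$$N^{-1}\mathbb E_\nu(H+D/2)\le4(2\rho+\kappa)\log(e/\eta)+\eta\le9\,g(\rho+\kappa)\le9\big(g(\rho)+g(\kappa)\big).\tag{14}$$

Both $H$ and $D$ are nonnegative, so (14) bounds each of them. In particular, the term with $H$ in (13) is at most $679(\lambda/\Lambda)(g(\rho)+g(\kappa))$.

It remains to bound the term with $D$. If $\rho\ge1/2$, then $D\le N-|T|$ bounds it by $(1-\rho)\log2\le\mathrm{Ent}(\rho)$. If $\rho<1/2$, then $g(\rho)\le\frac52\mathrm{Ent}(\rho)$, and (14) bounds it by $32\,\mathrm{Ent}(\rho)+13\,g(\kappa)$. Since $\kappa\le g(\kappa)$ and $\lambda\le\Lambda$, (11) follows. □

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) If $\Lambda=1$, then $\rho^*\le C\,g(\rho+\kappa)$. In particular, under a reference law,*

$$\rho^*\le C\rho\log(e/\rho).$$

*(b) Let $\Lambda=1$, let $w$ have a reference law, and let $1\le m\le N$. With $t=cm/\log(eN/m)$,*

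$$\mathbb P\big(k^*\ge m\text{ and }v^1\text{ has at most }t\text{ zeros}\big)\le e^{-t}.$$

*(c) For every $\Lambda>0$, we have $\rho\ge\rho^*-C(1+\kappa)/\log(1+\Lambda)$.*

*(d) Let $w$ have a reference law, let $0<\delta<1$, and suppose that $a=\min\{\rho^*,1-\rho^*\}>0$. If $\Lambda\ge(e/a)^{C/\delta}$, then*

$$\rho\ge(1-\delta)\rho^*\qquad\text{and}\qquad1-\rho\le(1+\delta)(1-\rho^*).$$

*Proof.* Parts (a) and (c) follow from (11) with $\lambda=\Lambda$.

For (b), suppose that the event has probability greater than $e^{-t}$, and let $\nu$ be the law conditioned on it. Then $\kappa\le t/N$, $\rho\le t/N$ and $\rho^*\ge m/N$. For small $c$, part (a) gives

$$m/N\le Cg(2t/N)\le2Cc\Big(2+\log\frac1{2c}\Big)\,m/N,$$

which is false once $c$ is small enough.

For (d), suppose that $\Delta=\rho^*-\rho>\delta a$, and take $\lambda=a\Lambda$. Then

$$\mathrm{Ent}(\rho)\le g(a+\Delta)\le(2\Delta/\delta)\log(e/a),\qquad(\lambda/\Lambda)\,g(\rho)\le a<\Delta/\delta .$$

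Now (11) gives $\log(1+a\Lambda)\le2100\,\delta^{-1}\log(e/a)$, contradicting the choice of $\Lambda$. Hence $\Delta\le\delta a$, which implies both claims. □

**Remark 1 (perturbed trained weights).** Let $\bar w$ be any vector with nonzero entries, possibly fitted to the data. Let $w_i=\bar w_i(1+\sigma G_i)$, with independent standard Gaussians $G_i$ and $0<\sigma\le1$. The reference law $\bigotimes_i\mathcal N(0,(1+\sigma^2)\bar w_i^2)$ gives $\kappa=\frac12\log(1+\sigma^{-2})$. For the perturbed layer, part (c) therefore yields $\rho\ge\rho^*-C\log(e/\sigma)/\log(1+\Lambda)$.

**Remark 2 (leaky ReLU).** Suppose that the activation has slopes in $[\Lambda,1]$, with $0<\Lambda\le1$. Let $K$ be the set (2) with radius $\epsilon/\Lambda$. The layers whose *output* error is at most $\epsilon$ form a possibly nonconvex set lying between $w+\Lambda K$ and $w+K$. The iterates belong to this set. By (11) with $\lambda=\Lambda$, its optimal expected CR is at most $C\Lambda^{-1}g(\rho+\kappa)$.

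## 5. SHARPNESS AND COMPARISON WITH OTHER PENALTIES

All examples in this section have independent centered uniform weights, so $\kappa=0$. We first show that the logarithm in Corollary 1 is essentially necessary for Algorithm 1.

**Theorem 2.** *Let $n\ge4$, $N=n+1$ and $\Lambda\ge1$. There is an instance with a tolerance of the form (2) on which every iterate of Algorithm 1 has expected CR at most $3/N$, while*

$$\rho^*\ge\frac j{5N},\qquad j=\Big\lfloor\frac{\log n}{\log(2\Lambda\log^2n)}\Big\rfloor .$$

*Proof.* Let $w_1,\dots,w_n$ be uniform on $[-1,1]$, let $w_0$ be uniform on $[-r,r]$, and take

$$K=\Big\{y:\sum_{i=1}^n(y_i-y_0)^2\le(\Lambda n)^{-2}\Big\}.$$

For small $r$, we have $1/|w_0|>\sum_{i\ge1}1/|w_i|$ with probability at least $1-1/N$. On this event $v_0^1=0$, since otherwise a shift along the all-ones vector would reduce the objective. All iterates from the first onward then have $y_0=w_0$. Weight $i\ge1$ can thus be removed only if $|w_i-w_0|\le1/n$, and the expected number of such indices is at most $1$. Including weight $0$ and the exceptional event, the expected number of zeros is at most $3$.

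Now assume $j\ge1$, and divide $[-1,1]$ into $M=\lceil\Lambda nj\rceil$ equal intervals. Any $j$ of the weights $w_1,\dots,w_n$ in one interval can be removed within $K$. To do so, set $y_i=w_i$ for these weights and set all other coordinates of $y$ to the midpoint.

Since $j\le\log n$, a given interval contains at least $j$ of these weights with probability at least

$$\binom njM^{-j}(1-1/M)^n\ge\tfrac14(2\Lambda j^2)^{-j}\ge\frac1{4n}.$$

Occupancy counts are negatively associated [25], so the probability that all are below $j$ is at most the product of the individual probabilities. As $M\ge n$, we get $\mathbb P(k^*\ge j)\ge1-e^{-1/4}>1/5$. □

For $\rho\le3/N$, Theorem 1 gives $N\rho^*\le C\big(1+\log N/\log(1+\Lambda)\big)$. For large $N$, Theorem 2 matches this up to a factor of order $\log\log N$ when $\Lambda=1$. It matches up to a constant when $\log N\le\Lambda\le\sqrt N$.

Next we change the weight rule or the initial point.

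**Theorem 3.** *Fix $\Lambda\ge1$ and $0<\delta<1$. For each of the following methods, there is an instance with $\rho^*\ge1-\delta$ on which the method has expected CR at most $\delta$.*

*(a) Minimize $\sum_ia(|w_i|)\,|v_i|$ over $w+\Lambda K$, where $a:(0,\infty)\to(0,\infty)$ is nonincreasing and $t\,a(t)$ is not bounded between two positive constants. Here $K$ can be taken of the form (2).*

*(b) Run any number of steps of Algorithm 1, starting from the ℓ₁ minimizer over $w+\Lambda K$ instead of from $w$.*

*Proof.* (a) Take $N=b+1\ge1/\delta$ and $\zeta=\delta/N$. Choose $t,t'>0$ with $t\,a(t)>\Lambda^2b\,\zeta^{-3}\,t'a(t')$, and put $r=t'/\zeta$. Let $w_0$ be uniform on $[-t,t]$, and let $w_1,\dots,w_b$ be uniform on $[-r,r]$. Define $K$ by

$$\Lambda K=\Big\{y:\frac{y_0^2}{\zeta^2t^2}+\sum_{i=1}^b\frac{y_i^2}{\Lambda^2br^2}\le1\Big\}.$$

The last $b$ weights can be removed within $K$, so $\rho^*\ge1-\delta$.

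With probability at least $1-\delta$, we have $|w_0|>\zeta t$ and $|w_i|>t'$ for all $i\ge1$. Then $v_0\ne0$. The optimality conditions give a normal vector $\theta$ with $|\theta_0|\ge a(t)$ and $|\theta_i|\le a(t')$ for $i\ge1$. For some multiplier $\ell>0$,

$$\theta_0=\frac{\ell y_0}{\zeta^2t^2},\qquad\theta_i=\frac{\ell y_i}{\Lambda^2br^2}.$$

Since $|y_0|\le\zeta t$, we get $\ell\ge\zeta t\,a(t)$. Therefore

$$|y_i|\le\frac{\Lambda^2br^2a(t')}{\zeta t\,a(t)}<t'<|w_i|,$$

and no weight is removed.

(b) Let $w_A$ consist of $m$ weights uniform on $[-1,1]$. Let $w_B$ consist of $b$ weights uniform on $[-r,r]$, where $r<1/(2\Lambda b)$. Define $K$ by

$$\Lambda K=\big\{y:2\|y_A\|_\infty+\|y_B\|_\infty/(\Lambda r)\le1\big\}.$$

All of $B$ can be removed within $K$.

With probability $1-2^{-m}$, some weight in $A$ exceeds $1/2$ in modulus. If block $A$ is allotted the radius $t\in[0,\frac12]$, the best ℓ₁ value is

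$$\sum_{i\in A}(|w_i|-t)_++\sum_{i\in B}\big(|w_i|-\Lambda r(1-2t)\big)_+ .$$

On this event its slope is at most $-1+2\Lambda rb<0$. The ℓ₁ minimizer therefore removes every $i\in A$ with $|w_i|\le1/2$.

Write $1/2-G$ for the largest such modulus, taken as $0$ if there is none. Then $\mathbb EG\le\int_0^1(1-s)^m\,ds\le1/m$. These zeros persist, so every iterate has $\|y_B\|_\infty\le2\Lambda rG$. Since $G$ is independent of $w_B$, the expected CR is at most

$$\frac m{m+b}+\frac{2\Lambda}m+2^{-m}.$$

Choose $m$ large, and then $b$ large. □

Part (a) covers ℓ₁ minimization, for which $a\equiv1$. It also covers the first step for the ℓ_q penalties and for the log-sum penalty with any fixed finite $p$. Thus a nonincreasing weight rule with a dimension-free one-step guarantee must be within constant factors of $1/t$.

## 6. CONCLUSION

For symmetric convex tolerances and independent symmetric unimodal weights, one unsmoothed log-sum step from the trained weights attains the optimal expected compression ratio up to a logarithm of that ratio. The guarantee is uniform in the data and the dimension, and it extends to other weight laws through their relative entropy per weight. The ℓ₁ norm has no comparable guarantee.

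The constants are not optimized, and they are too large to predict the compression of a particular network. It remains open whether the result extends to the one-sided activation constraints of Net-Trim, and whether another efficient algorithm can avoid the logarithmic loss.
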